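# An Approximation Scheme with an Arbitrarily Small Capacity Margin for Stochastic Multicast Scheduling in Cache-Enabled Heterogeneous Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a cache-enabled heterogeneous network, each slot is used either by the macro base station, which multicasts one content to all cells, or by the small base stations, each of which multicasts one cached content. Minimizing average delay plus power is a Markov decision process whose states and actions grow exponentially with the number of cells. We give a randomized approximation scheme for it, assuming disjoint small cells, unbounded request counters, and independent requests that are Poisson or sums of Bernoulli variables. For any fixed $\varepsilon>0$ and $k\ge2$, our policy costs at most $1+\varepsilon$ times as much as the best adaptive policy that leaves every $k$-th slot unused. Against the unrestricted optimum, it loses a factor $1+\varepsilon$ and an additive $\varepsilon$ per request queue. The additive term disappears when the optimal cost per queue is bounded below by a constant. The preprocessing and the work per slot are polynomial in the numbers of cells and contents, the largest power cost, the total request rate and its reciprocal. The degree of the polynomial grows very quickly with the accuracy.

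## I. Introduction

Much of the traffic in a cellular network consists of repeated requests for the same contents. A heterogeneous network (HetNet) can exploit this by caching contents at small base stations (SBSs) and by serving many pending requests with one multicast transmission. The macro base station (MBS) reaches every cell, but it sends only one content and silences the SBSs. The SBSs can send different contents at once, each to its own cell. The scheduler must choose between the two tiers, choose the contents, and decide when waiting is worth the power it saves.

Zhou, Cui and Tao [1] formulated this task as an average cost Markov decision process (MDP) and established a threshold structure for its optimal policy. They gave an exact algorithm, whose running time is exponential in the number of request queues. They also gave a cheaper policy, which they compared with the optimum numerically on a network with one SBS. Their work leaves open whether a cost close to the optimum can be guaranteed without exponential computation.

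Most related results concern a single server. Structural properties of optimal policies are proved in [2]–[4], and an index policy is proposed in [5]. The single-server problem is a restless bandit. Such problems are PSPACE-hard in general [6], and some classes admit constant-factor approximations [7]. For adversarial requests, [8] and [9] use a server that is faster by a factor $1+\varepsilon$ and obtain competitive ratios polynomial in $1/\varepsilon$. The closest result to ours is the approximation scheme of Kenyon, Schabanel and Young [10] for data broadcast with bounded transmission costs. Their schedules do not observe the requests, and their number of channels is constant. We know of no earlier approximation scheme for the two-tier problem.

In this paper, we give such a scheme for arbitrarily many cells and contents. Three difficulties have to be overcome.

- **Exponentially many actions:** With $N$ SBSs and $M$ contents, one slot offers up to $(M+1)^N$ SBS actions. A union bound over them calls for scenario trees that grow with $N$, and enumerating the MBS decisions on such trees takes exponential time. We prove that trees of constant size suffice.
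- **Coupling through the MBS:** After the capacity constraints are relaxed, each content still gives an MDP of dimension up to $N+1$. We reduce it to a problem with a constant number of stages.
- **Different time scales:** For some requests every slot of delay matters, while others wait very long and still carry much of the cost. We separate the two kinds and recombine them with a queue whose delay does not depend on the network size.

We assume disjoint cells, unbounded counters, and independent Poisson or Bernoulli-sum requests. Theorem 1 gives a policy within a factor $1+\varepsilon$ of every adaptive policy that gives up one slot in $k$. It holds at every load and for every cache placement and choice of power costs. Theorem 2 compares with the unrestricted optimum, at an additive loss of $\varepsilon$ per queue, and removes that loss under a load condition. The running time is polynomial when the power costs, the total rate and its reciprocal are polynomially bounded. The result is about computational complexity, and its constants are far too large for implementation.

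Several ideas are borrowed. Choosing a negligible middle scale and fitting slow traffic into reserved slots follow [10]. Relaxing capacity to an average constraint follows Whittle [11]. Our planner is a form of sparse sampling [12], and its analysis uses subsampling in the spirit of [13]. Passing an infeasible tentative schedule through a queue appears in [14], and queues that merge duplicates are studied in [15].

Section II describes the network, and Section III states the problem and the results. Section IV decomposes a near-optimal schedule, Section V solves the pieces, and Section VI assembles the policy. Section VII concludes. The appendices contain the proofs, and Table I lists the main notation.

**Table I. Main notation**

| Symbol | Meaning |
|---|---|
| $q=(n,m)$ | queue in row (base station) $n$ and column (content) $m$ |
| $I_n,\ I$ | number of queues in row $n$, and in total |
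| $\lambda_q,\ \Lambda$ | request rate of $q$, and total rate |
| $p_q,\ P_m$ | weighted power of a local and of a macro transmission |
| $x_q,\ f_m$ | frequencies of these transmissions |
| $h_q$ | mean backlog of $q$ after service |
| $g^*,\ g_k^*$ | optimal cost, and optimal cost with every $k$-th slot unused |

## II. Network Model

We use the model of [1], with one MBS (index $0$), $N$ SBSs with disjoint coverage, and $M$ contents. The MBS holds every content, and the SBS caches are arbitrary and fixed.

### A. Request Arrival Traffic

If SBS $n$ caches content $m$, queue $(n,m)$ holds the requests for $m$ from cell $n$. Queue $(0,m)$ holds the requests for $m$ that no SBS can serve. The queues with a given $n$ form a *row*, and those with a given $m$ form a *column*.

At the start of slot $t$, $A_q(t)$ requests join queue $q$. These variables are independent over $q$ and $t$, and their laws do not depend on $t$. Each is Poisson or a finite sum of independent Bernoulli variables, for example one for each user. We discard queues of rate zero. Write $\lambda_q=\mathbb EA_q(t)$ and $\lambda(\mathcal S)=\sum_{q\in\mathcal S}\lambda_q$.

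Any sum $Y$ of distinct arrival variables satisfies
$$
\operatorname{Var}Y\le \mathbb EY,\qquad \mathbb Ee^Y\le e^{2\mathbb EY},\qquad \mathbb E[Y\varphi(Y)]\le \mathbb EY\cdot\mathbb E\varphi(Y+1) \tag{1}
$$
for every nondecreasing $\varphi\ge0$.

### B. Service Model

A *macro transmission* of content $m$ empties column $m$ and costs $P_m\ge0$. A *local transmission* empties one queue $q$ and costs $p_q\ge0$, where $p_q=\infty$ in row $0$. These costs include the weight given to power, and $p_{\max}$ is the largest finite one. A slot contains either one macro transmission, or at most one local transmission in each row.

### C. Request Queue Model

The backlog before service is $Q(t)=R(t-1)+A(t)$, with $R(0)=0$. The backlog $R(t)$ after service is obtained from $Q(t)$ by setting the served queues to zero. We write $|\cdot|$ for the $\ell_1$ norm. The *wait* of a request is its service slot minus its arrival slot.

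In [1], the counters are capped to keep the state space finite. We impose no cap, so the delay of every request is counted.

## III. Problem Formulation and Main Results

### A. Problem Formulation

**Problem 1 (Network Cost Minimization).** Over all randomized, history-dependent policies, minimize
$$
\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\big[\,|Q(t)|+\text{power cost in slot }t\,\big].
$$

Let $g^*$ be the infimum. For an integer $k\ge2$, call the slots divisible by $k$ *blank*. Let $g_k^*$ be the infimum over policies that are idle in blank slots.

Throughout, *polynomial* means polynomial in $N+M+p_{\max}+\Lambda+1/\Lambda$, for fixed accuracy parameters. Arithmetic operations, evaluations of arrival probabilities and random samples have unit cost. A policy is *efficient* if it needs polynomial time per slot.

### B. Main Results

All statements refer to the model of Section II.

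**Theorem 1 (Approximation Scheme).** Fix $\varepsilon>0$ and $k\ge2$. A randomized polynomial-time algorithm outputs, with probability at least $1-\varepsilon$, an efficient policy of cost at most $(1+\varepsilon)g_k^*$.

The policy is feasible in the original network and uses the blank slots. The next result bounds the value of these slots.

**Proposition 1 (Cost of Blank Slots).** $g_k^*\le(1+4/k)g^*+4I/k$.

**Theorem 2 (Comparison with the Unrestricted Optimum).** Fix $\varepsilon>0$ and $\kappa\in(0,1]$. In the sense of Theorem 1, one can compute:

1. for every instance, an efficient policy of cost at most $(1+\varepsilon)g^*+\varepsilon I$;
2. for every instance with $g^*\ge\kappa I/2$, an efficient policy of cost at most $(1+\varepsilon)g^*$.

The hypothesis of part 2 holds if every queue $q$ of every row $n$ satisfies
$$
\Pr[A_q(t)\ge1]\ge\min\{\kappa,\ (1+\kappa)/I_n\}. \tag{2}
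$$

Appendix A proves Proposition 1 and derives Theorem 2 from Theorem 1. As an example, (2) holds with $\kappa=1/3$ if the rates in each row follow a Zipf law with exponent $\alpha\in[0,1)$ and sum to at least $2/(1-\alpha)$. Indeed, in that case $\lambda_q\ge2/I_n$, and $\Pr[A_q(t)\ge1]\ge1-e^{-\lambda_q}$.

From now on, $1/\delta$ is an even integer and $k\delta$ is below a sufficiently small absolute constant. The constants in $O(\cdot)$ are absolute.

## IV. Properties of Near-Optimal Schedules

### A. Stationary Schedules

A *stationary schedule* is a stationary process of arrivals and transmissions, indexed by $t\in\mathbb Z$, in which the arrivals after slot $t$ are independent of everything up to slot $t$. If there are blank slots, their phase is uniformly random.

Every policy of finite cost yields a stationary schedule of no greater cost. To see this, note that the time-averaged laws of the phase, $Q(t)$ and the action are tight. Any limit point is invariant under the randomized Markov policy that it defines, and Fatou's lemma bounds its cost.

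Let $x_q$ and $f_m$ be the frequencies of local and macro transmissions, and let $h_q=\mathbb ER_q(t)$. The cost of the schedule is
$$
\Lambda+\sum_q(h_q+p_qx_q)+\sum_mP_mf_m .
$$
By Little's law, $h_q$ is also the expected total wait of the requests that join $q$ in one slot. The *rate* of a class of requests is the expected number of its members that arrive in one slot.

The first lemma says that infrequent transmissions cannot serve many requests promptly, however they are timed.

**Lemma 1 (Prompt Service).** In a stationary schedule, fix a type of transmission of frequency $v$, an integer $\ell\ge1$ and weights $b_q\ge0$. Let $z_q$ be the rate of requests of $q$ that this type serves with wait less than $\ell$. Then
$$
\sum_qb_qz_q\le2\ell v\sum_qb_q\lambda_q+\Big(2v\sum_qb_q^2\lambda_q\Big)^{1/2}.
$$

**Lemma 2 (Underserved Queues).** Let $B\ge200/\delta$. Consider a set of columns, each with a stationary schedule satisfying $f_m\le2/B$. Call a queue in them *underserved* if $x_q\le\min\{(1-\delta)\lambda_q,2/B\}$. The underserved queues have total rate
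$$
O\Big(\frac{1}{\delta^2B}\sum_qh_q+\frac1{\delta^2}\sum_mf_m\Big).
$$

Both lemmas are proved in Appendix B.

### B. Decomposition

**Definition 1 (Staged Problem).** There are $J$ stages, and the initial backlog is zero. At stage $t$ an arrival vector is added, independently of the past. The controller then does one of two things:

- it declares the stage *open* and empties at most one queue in each row;
- it declares the stage *closed* and empties at most one column.

Opening, closing, and each queue and column have stage-dependent prices in $[0,\infty]$, which add up. The price of closing is finite. The remaining backlog $R$ costs $H_t|R|$, where $H_t\ge0$.

Side information that is independent of future arrivals does not lower the optimal cost of a staged problem, by backward induction. We allow controls to use such information.

A *guess* consists of a target cost $G\ge\Lambda$, positive integers $L$ and $\omega$, and a set $\mathcal F$ of at most $B$ columns, where
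$$
D=7k^2L/\delta,\qquad V=CD,\qquad B=V/\delta^4,\qquad W=\omega B/\delta^4. \tag{3}
$$
Here $C$ is the positive integer $C(1/(8k))$ of Lemma 5. A guess classifies the columns and queues as follows.

- Column $m$ is *hot* if $m\in\mathcal F$ or $P_m+G\le B$.
- A queue outside row $0$ and outside the hot columns is *rare* if $\lambda_q<2/B$. It is *eligible* if $\lambda_q\ge2/B$ and $p_q\le B^2\lambda_q$.
- In each row, the $2B$ eligible queues of largest rate are *top* queues (all of them, if there are fewer).
- A queue is *hot* if it is a top queue or lies in a hot column. It is *slow* if it is neither hot nor rare.

The guess is *admissible* if
$$
V\lambda(\text{slow})\le\delta G,\qquad \sum_{m\in\mathcal F}P_m+\sum_{q\text{ top}}p_q\le\delta WG,\qquad (G>B\ \text{ or }\ \Lambda\le\omega). \tag{4}
$$

**Definition 2 (Frame Problem).** The frame problem is the following staged problem on the hot and rare queues.

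- Stages $1,\dots,D$ are the slots of a frame and receive their arrivals. Those divisible by $k$ must be closed, with nothing emptied.
- There are $L$ further stages, the *tail*, without arrivals.
- $H_t=1$ for $t<D$, $H_t=7k$ for $D\le t<D+L$, and $H_{D+L}=W$.
- Emptying column $m$ costs $P_m$, and emptying a hot queue $q$ costs $p_q$. All other permitted choices are free.

Requests that remain after the tail are *leftovers*.

A *solution* consists of a control for the frame problem and, for each non-hot column taken in isolation, a stationary schedule of its slow and rare queues. The column schedules need not respect blank slots. Rare queues appear in both parts, and Section VI decides which part actually serves them.

Let $c_F$ be the expected frame cost divided by $D$. For a non-hot column, let $c_m=P_mf_m+\sum_q(h_q+p_qx_q)$, summed over its slow and rare queues. Among the $D$ slots of a frame, let $y_0$ be the expected fraction that are non-blank and closed, with no column emptied. For $n\ge1$, let $y_n$ be the expected fraction that are open, with no hot queue of row $n$ emptied. The *loads* of the solution are the nonnegative numbers
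$$
r_c=\frac{\Lambda+c_F+\sum_mc_m}{G},\quad r_0=1-y_0+\sum_mf_m,\quad r_n=1-y_n+\sum_{q\in\text{row }n}x_q,\quad r'_m=Bf_m, \tag{5}
$$
where $m$ and $q$ range over the non-hot columns and queues.

**Proposition 2 (Decomposition).** For every $G>g_k^*$ there is an admissible guess with target $G$ that has a solution with all loads at most $1+O(\delta)$. Its $L$ and $\omega$ are bounded by a computable function of $k$ and $\delta$.

The proof is in Appendix C.

## V. Algorithms for the Decomposed Problem

The main algorithmic tool is a planner whose sample size depends on neither $N$ nor $M$.

**Lemma 3 (Planning with Trees of Constant Size).** Fix $J$ and $\beta>0$. Consider a $J$-stage problem in which $H_t\le H$ and the expected total number of arrivals is $a$. It has a policy whose expected cost exceeds the optimum by at most $\beta Ha$. Each decision uses $s$ sampled arrival vectors and $(N+1)(M+2)^{s}$ operations, where $s$ depends only on $J$ and $\beta$.

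The proof is in Appendix D.

Next, consider one column in isolation, with total rate $\lambda$, macro price $\pi_0$ and local prices $\pi_q$. The *priced cost* of a schedule is $\pi_0f+\sum_q(h_q+\pi_qx_q)$. A policy is *cyclic* if it runs in i.i.d. cycles of fixed length that start and end empty. With a uniformly random phase, a cyclic policy is a stationary schedule.

**Lemma 4 (One Content and Many Cells).** Suppose that $\pi_0$ and the finite $\pi_q$ are polynomially bounded. In polynomial time one can list efficient cyclic policies, of polynomial cycle length, with the following property. For every stationary schedule of priced cost $\gamma$, some listed policy has priced cost at most $\gamma+O(\delta)(\gamma+\lambda)$.

The proof is in Appendix E.

Call a solution *executable* if each of its parts is a mixture of polynomially many policies from Lemma 3 or Lemma 4.

**Proposition 3 (Computing a Solution).** With probability at least $1-\delta$, a polynomial-time algorithm finds an admissible guess with $G\le(1+\delta)g_k^*$, and an executable solution with all loads at most $1+O(\delta)$.

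The proof is in Appendix F.

## VI. The Scheduling Policy

### A. Merging Queues

The column schedules respect capacity only on average, and they may be bursty over long periods. We pass their transmissions through a *merging queue*. This is a first-come first-served queue in which a submission is merged with the waiting job of the same source, if there is one.

**Lemma 5 (Delay of a Merging Queue).** For every $\eta\in(0,1]$ there is a positive integer $C(\eta)$ with the following property. Let an initially empty merging queue operate in frames of $D$ slots, and suppose that:

1. its sources are mutually independent and together make at most $\rho D$ submissions in expectation in each frame;
2. the numbers of service opportunities in the frames lie in $[0,D]$, have mean at least $(\rho+\eta)D$, and are independent of each other and of the sources.

Then, conditionally on the whole history of any one source, each of its submissions is served within $C(\eta)D$ slots in expectation.

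The proof is in Appendix G. The lemma assumes nothing about the dependence over time within a source.

### B. Construction

Take the solution from Proposition 3. Let $v_q$ be the expected number of leftovers of queue $q$ in a frame, divided by $D$. For each rare queue with $\lambda_q>\delta\Lambda/(VI)$, estimate $x_q$ and $v_q$ within $\delta\lambda_q$ by simulation. Call the queue *fast* if the estimates are at least $(1-2\delta)\lambda_q$ and at most $2\delta\lambda_q$, respectively.

**Algorithm 1 (Scheduling Policy).**

1. Run a virtual frame controller, and a virtual controller for each non-hot column. Each has its own backlog and its own randomness. The frame controller draws from its mixture anew in every frame. A column controller draws once and starts at a uniformly random point of its cycle, with a simulated past.
2. Give the real arrivals of hot and fast queues to the frame controller, and all other real arrivals to the column controllers. For each rare queue, the controller that does not get the real arrivals gets independent simulated ones.
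3. Submit the macro transmissions of the column controllers to merging queue $0$. Submit their local transmissions in row $n$ to merging queue $n$, but discard those for fast queues.
4. In a non-blank slot, follow the frame controller.
   - In a closed stage, the MBS sends the chosen column. If there is none, it serves merging queue $0$.
   - In an open stage, SBS $n$ serves the chosen queue if it is hot, or if it is fast and its virtual backlog is positive. Otherwise it serves merging queue $n$.
5. Assign the blank slots cyclically to seven duties:
   - (a) execute the next tail stage of the previous frame as in step 4, without serving merging queues;
   - (b) send each column of $\mathcal F$ once every $W/2$ slots;
   - (c) serve each top queue locally once every $W/2$ slots;
   - (d) serve the leftovers of hot columns outside $\mathcal F$, oldest frame first, with one macro transmission each;
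   - (e) in each row, serve the leftovers of fast queues, oldest frame first, with one local transmission each;
   - (f) serve merging queue $0$;
   - (g) serve merging queues $1,\dots,N$.

No slot uses both tiers. Each duty recurs every $7k$ slots. Duties (a)–(c) therefore fit, because $7kL\le D$ and $W/(14k)\ge2B$.

**Proposition 4 (Performance).** If the estimates have the stated accuracy, Algorithm 1 has cost at most $(1+O(\delta))G$.

The proof is in Appendix H.

*Proof of Theorem 1.* The required accuracy $\delta\lambda_q$ is at least inverse polynomial. By Chebyshev's inequality, polynomially many simulated frames and cycles achieve it for all queues with probability at least $1-\delta$. By Propositions 3 and 4, with probability at least $1-2\delta$ we obtain an efficient policy of cost at most $(1+O(\delta))g_k^*$. Choose $\delta$ small enough in terms of $\varepsilon$ and $k$. ∎

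## VII. Conclusion

Under independent Poisson or Bernoulli-sum requests, an arbitrarily small capacity margin suffices to approximate the two-tier multicast problem to any fixed accuracy, without exponential dependence on the numbers of cells or contents. The margin is unnecessary when the optimal cost per queue is bounded below.

Several questions remain. We have not removed the additive term of Theorem 2 for all instances. The degree of our polynomial is enormous, and the dependence on the power costs and the total rate is polynomial in their values rather than their bit lengths. The proof also relies on disjoint cells and does not cover interference among SBSs.

## Appendix A: Proofs of Proposition 1 and Theorem 2

We use Kingman's bound [16]: a random walk from $0$, with i.i.d. increments of mean $-a<0$ and variance $\sigma^2$, has expected supremum at most $\sigma^2/(2a)$.

*Proposition 1.* Take a stationary Markov schedule without blank slots, of cost $g$ arbitrarily close to $g^*$. Let $\rho_q\ge0$ be the distance from a given slot to the next service of $q$, and let $a_q\ge0$ be the distance to the previous one. These have the same law, since each is at least $j$ exactly when a window of $j$ slots contains no service.

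The backlog $R_q$ consists of the arrivals of the last $a_q$ slots. Hence $\lambda_qa_q-2R_q$ is at most the supremum of a random walk with increments $\lambda_q-2A_q$. Kingman's bound and (1) give $\lambda_q\mathbb E\rho_q\le2h_q+2$.

Now run this schedule on the non-blank slots only, from a fictitious stationary backlog, and hide from it the arrivals of blank slots. The requests it sees have mean backlog at most $\sum_qh_q$ after every real slot. A hidden request is independent of the schedule and waits at most $1+2\rho_q$ slots. So the cost is at most
$$
g+\frac1k\sum_q\lambda_q(1+2\mathbb E\rho_q)\le g+\frac{4g+4I}{k}.
$$

*Theorem 2.* Part 1 follows from Theorem 1 and Proposition 1, with a large $k$ and a smaller $\varepsilon$. Part 2 follows from part 1 with accuracy $\kappa\varepsilon/3$.

Finally, assume (2) and take any stationary schedule. If the minimum in (2) for row $n$ is $\kappa$, that row contributes at least $\kappa I_n$ to $\Lambda$. Otherwise let $e_q=\Pr[R_q(t)=0]$ and $\alpha_q=\Pr[A_q(t)\ge1]$. Then
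$$
e_q\le\Pr[q\text{ is served in slot }t]+e_q(1-\alpha_q).
$$
At most one queue of the row is served in a slot, so $\sum_q\alpha_qe_q\le1$ over the row. Thus $\sum_qh_q\ge I_n-I_n/(1+\kappa)\ge\kappa I_n/2$. Summing over rows gives $g^*\ge\kappa I/2$. ∎

## Appendix B: Proofs of Lemmas 1 and 2

*Lemma 1.* Let $Z=\sum_{t=1}^{\ell}\sum_qb_qA_q(t)$. Let $E$ be the event that a transmission of the given type occurs in slots $1,\dots,2\ell$, so $\Pr[E]\le2\ell v$. By the Cauchy–Schwarz inequality,
$$
\ell\sum_qb_qz_q\le\mathbb E[Z\mathbf 1_E]\le\Pr[E]\,\mathbb EZ+\sqrt{\Pr[E]\operatorname{Var}Z}.
$$
By (1), $\operatorname{Var}Z\le\ell\sum_qb_q^2\lambda_q$. Divide by $\ell$.

*Lemma 2.* Put $\ell=\lfloor\delta B/200\rfloor\ge\delta B/400$. We first show that, in an underserved queue, the requests served locally with wait less than $\ell$ have rate at most $(1-\delta/2)\lambda_q$.

Suppose that $\ell\lambda_q\le\delta/2$, and order the requests by arrival. Such a request is either the last one served by its transmission, or is followed by another request of $q$ in the same slot or the next $\ell-1$ slots. The first kind has rate at most $x_q\le(1-\delta)\lambda_q$. The second has rate at most $\ell\lambda_q^2\le\delta\lambda_q/2$, because $\mathbb E[A_q(A_q-1)]\le\lambda_q^2$.

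Suppose instead that $\ell\lambda_q>\delta/2$. Then $x_q\le\delta/(100\ell)\le\lambda_q/50$, and Lemma 1 bounds the rate by $(\delta/50+1/5)\lambda_q\le\lambda_q/2$.

Let $\mu_m$ be the total rate of the underserved queues in column $m$, and let $\mu=\sum_m\mu_m$. By Lemma 1, their requests served by the MBS with wait less than $\ell$ have rate at most
$$
2\ell f_m\mu_m+\sqrt{2f_m\mu_m}\le\delta\mu_m/4+4f_m/\delta .
$$
Requests with wait at least $\ell$ have rate at most $\sum_qh_q/\ell$. Adding the three classes gives
$$
\mu\le(1-\delta/4)\mu+\frac4\delta\sum_mf_m+\frac1\ell\sum_qh_q ,
$$
which proves the lemma. ∎

## Appendix C: Proof of Proposition 2

Fix a stationary schedule of cost at most $G$ that is idle in blank slots. We call it the *reference* and mark its frequencies with bars. Since $\sum_m\bar f_m\le1$,
$$
\sum_m\bar f_m(P_m+G)\le2G. \tag{6}
$$
Put $\tau_m=\min\{1/\bar f_m,\ P_m+G\}$.

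*Choice of the guess.* Fix $\omega$ for the moment. The ratio $W/L$ does not depend on $L$. Put $\Phi=(W/\delta)^2$. Starting from $L=1$ and repeatedly replacing $L$ by $\Phi$ produces disjoint bands $[L,\Phi)$.

Define the weight of a band as the waiting cost per slot of the requests whose wait lies in it, plus the terms of (6) whose $\tau_m$ lies in it. The total weight is at most $3G$. So one of the first $3W/(\delta L)$ bands has weight at most $\delta GL/W$, and we take its $L$.

Let $G_0$ be the largest $B$ that this procedure can produce with $\omega=1$. It depends only on $k$ and $\delta$. Use $\omega=1$ if $G>G_0$, and $\omega=G_0$ otherwise. This gives the last condition of (4).

Let $\mathcal F=\{m:\bar f_m\ge1/B\}$. A column is then hot exactly when $\tau_m\le B$. Call it *medium* if $B<\tau_m<\Phi$, and *cold* if $\tau_m\ge\Phi$. By the choice of the band,
$$
\sum_{m\text{ medium}}\bar f_m(P_m+G)\le\delta G. \tag{7}
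$$

Call a request *bad* if it waits at least $L$ slots or is served by a macro transmission of a cold column. Requests with wait at least $L$ have rate at most $\delta G/W+G/\Phi$. Each cold column has frequency at most $1/\Phi$, and by (6) these frequencies sum to at most $2G/\Phi$. By Lemma 1 and the Cauchy–Schwarz inequality, the remaining bad requests have rate at most $2L\Lambda/\Phi+\sqrt{4\Lambda G/\Phi}$. As $\Lambda\le G$,
$$
\text{the rate of bad requests is }O(\delta G/W). \tag{8}
$$

*Admissibility.* The non-hot columns satisfy $\bar f_m<1/B$ and $\sum_m\bar f_m\le2G/B$. By Lemma 2,
$$
\lambda(\text{underserved})=O\big(G/(\delta^2B)\big). \tag{9}
$$
Call a queue *frequent* if $\bar x_q>1/B$. A row has at most $B$ frequent queues. A slow or top queue that is not frequent is underserved, because it lies in row $0$ or has $\lambda_q\ge2/B$.

A frequent slow queue that is not eligible has $\lambda_q<p_q/B^2\le p_q\bar x_q/B$. Such queues have total rate at most $G/B$.

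If a row contains an eligible slow queue, it has $2B$ top queues, of which at least $B$ are underserved. The frequent eligible slow queues of the row can thus be matched to distinct underserved queues of no smaller rate.

It follows that $\lambda(\text{slow})=O(G/(\delta^2B))$, so $V\lambda(\text{slow})=O(\delta^2G)\le\delta G$. Also,
$$
\sum_{m\in\mathcal F}P_m+\sum_{q\text{ top}}p_q\le B\Big(\sum_mP_m\bar f_m+\sum_qp_q\bar x_q\Big)+B^2\lambda(\text{underserved})=O(BG/\delta^2)\le\delta WG .
$$

*The solution.* The frame control copies the reference during the $D+L$ slots after a blank slot. Arrivals that do not belong to the frame problem serve as side information.

- A blank slot is closed, with nothing emptied.
- A slot with a macro transmission is closed, and the column is emptied unless it is cold.
- Every other slot is open, with the same local transmissions on hot and rare queues.

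The schedule of a non-hot column is the restriction of the reference, with one change. A rare queue that is not underserved is served locally exactly in the slots where it receives a request and its column has no macro transmission. For such a queue, $h_q=0$ and $x_q\le\lambda_q\le\bar x_q/(1-\delta)$.

*Capacity loads.* We have $y_0=\sum_{m\text{ cold}}\bar f_m$, so (7) gives $r_0\le1+\delta$. We have $y_n\ge\sum\bar x_q$ over the non-hot queues of row $n$, so $r_n\le1+2\delta$. Also $r'_m<1$.

*Cost load.* Conditioning on the phase multiplies the expectation of a nonnegative quantity by at most $k$. So the tail adds at most $kLG/D\le\delta G$ to the power per slot. Apart from the tail, each transmission of the reference is paid at most once, up to the factor $1/(1-\delta)$. The only exception is the macro power of medium columns, which is paid twice and is covered by (7).

A bad request costs at most $D+7kL+W\le2W$ in the frame problem. By (8), bad requests cost $O(\delta G)$ per slot.

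Every other request of the frame is removed when the reference serves it. It costs at most its wait, plus $7kL$ if it is still pending after slot $D$. The expected number pending at that time is at most $kG$, so the extra cost per slot is at most $7k^2LG/D=\delta G$.

The waits of these requests are counted again in a column only for underserved rare queues. They are shorter than $L$, so by (9) this adds $O(\delta G)$. Therefore $r_c\le1+O(\delta)$. ∎

## Appendix D: Proof of Lemma 3

Scale the costs so that $H=1$. Let $a_t$ be the expected number of arrivals after stage $t$, and let $Q^u$ be the result of action $u$ on backlog $Q$. Let $U_t(R)$ be the optimal expected cost of the later stages when $R$ remains after stage $t$.

Build a random tree with its root at stage $t$. Each node of stage $j<J$ has $s_j$ equally likely children, which carry independent samples of the arrivals of stage $j+1$. Let $\hat U_t(R)$ be the analogue of $U_t(R)$ in this tree, and put $\xi_t=\hat U_t-\mathbb E\hat U_t$.

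**Claim.** For $\theta>0$, one can choose $s_{J-1},\dots,s_1$ in this order, depending only on $J$ and $\theta$, so that for every $t$ and $Q$,
$$
\mathbb E\max_u|\xi_t(Q^u)-\xi_t(Q)|\le\theta(|Q|+a_t). \tag{10}
$$

*Proof of the claim.* Assume that $Q\ne0$ and $t<J$. Write $s=s_t$ and $\hat U_t=\frac1s\sum_{i=1}^s\varphi_i$, where $\varphi_i$ is the optimal cost in the subtree of the $i$-th child. The $\varphi_i$ are i.i.d. They are $J$-Lipschitz, because for fixed decisions the cost is affine in the initial backlog with coefficients in $[0,J]$.

Each subtree has $\nu$ nodes, where $\nu$ does not depend on $s$. Let $a^{(i)}$ be the mean number of arrivals along a random path of subtree $i$, so that $\mathbb Ea^{(i)}=a_t$. Write $Q_n$ for row $n$ of $Q$, and fix a small $\rho>0$.

*Step 1: few choices in each row.* Let $\mathcal R$ consist of the backlogs obtained from $Q$ by emptying, in each row $n$, either nothing or one nonempty queue with $Q_q\ge\rho|Q_n|$. Each row has at most $1+1/\rho$ choices. Every $Q^u$ is within $\rho|Q|$ of $\mathcal R$. Replacing the maximum in (10) by a maximum over $\mathcal R$ therefore loses at most $2J\rho|Q|$.

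*Step 2: few plans for the MBS.* A *plan* $\sigma$ specifies, at each node of a subtree, whether the node is open or closed and which column is emptied, if any. Given a plan, the rows are optimized separately. So for $R\le Q$,
$$
\varphi_i(R)=\min_\sigma\Big[c_i(\sigma)+\sum_n\psi_{i,n}(\sigma,R_n)\Big],\qquad \psi_{i,n}(\sigma,Q_n)=0,\qquad |\psi_{i,n}|\le J|Q_n|. \tag{11}
$$
Call a column *heavy* for subtree $i$ if it accounts for at least a fraction $\rho/\nu$ of $|Q|+a^{(i)}$. At most $Z=(2+\nu/\rho)^\nu$ plans empty only heavy columns. Let $\varphi'_i$ be the minimum in (11) over these plans.

Any plan empties at most $\nu$ other columns. If we omit those operations and keep the nodes closed, the cost grows by at most $J$ for each request in those columns. Thus $0\le\varphi_i'-\varphi_i\le J\rho(|Q|+a^{(i)})$.

*Step 3: symmetrization.* Let $e_1,\dots,e_s$ be independent random signs. For i.i.d. random functions $\chi_i$ on a finite set, $\mathbb E\max|\sum_i(\chi_i-\mathbb E\chi_i)|\le2\,\mathbb E\max|\sum_ie_i\chi_i|$ [17]. Apply this to $\varphi_i(R)-\varphi_i(Q)$, and put $\chi'_i(R)=\varphi'_i(R)-\varphi_i'(Q)$. By Steps 1 and 2, the left side of (10) is at most
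$$
4J\rho(|Q|+a_t)+2\,\mathbb E\max_{R\in\mathcal R}\Big|\frac1s\sum_ie_i\chi_i'(R)\Big|. \tag{12}
$$

*Step 4: few rows.* We use the following maximal inequality [17]. Given $Z'$ averages, each of $r$ independent variables in $[-b,b]$, the expected largest deviation from their means is at most $b\sqrt{2\ln(2Z')/r}$.

Independently of the tree and the signs, draw rows $n_1,\dots,n_r$ independently, with probabilities $|Q_n|/|Q|$. Define $\chi_i''$ like $\chi_i'$, with the sum over rows in (11) replaced by the unbiased estimate
$$
\frac1r\sum_{j=1}^r\frac{|Q|}{|Q_{n_j}|}\,\psi_{i,n_j}(\sigma,R_{n_j}).
$$
Its terms are bounded by $J|Q|$, and it vanishes at $R=Q$.

The maximizer $R^*$ in (12) depends on the tree and the signs, but not on the sampled rows. Condition on the tree and the signs, and apply the maximal inequality to the plans. This gives
$$
\mathbb E|\chi_i''(R^*)-\chi_i'(R^*)|\le J|Q|\sqrt{2\ln(2Z)/r}.
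$$

Now condition instead on the tree and the sampled rows. As $R$ ranges over $\mathcal R$, the vector $(\chi_i''(R))_i$ takes at most $(1+1/\rho)^r$ values, and its entries are bounded by $J|Q|$. Apply the maximal inequality to the signs. The expectation in (12) is then at most
$$
J|Q|\left(\sqrt{\frac{2\ln(2Z)}{r}}+\sqrt{\frac{2\ln\big(2(1+1/\rho)^r\big)}{s}}\right).
$$
Choosing $\rho$, then $r$, then $s$ proves the claim.

*The policy.* We show by backward induction that
$$
|\mathbb E\hat U_t(R)-U_t(R)|\le(J-t)\theta(|R|+a_t).
$$
This is trivial for $t=J$. If it holds for $t$, then (10) gives
$$
\mathbb E\max_u\big|\hat U_t(Q^u)-\xi_t(Q)-U_t(Q^u)\big|\le(J-t+1)\theta(|Q|+a_t). \tag{13}
$$
The shift $\xi_t(Q)$ has mean zero and does not depend on $u$. Add the cost of stage $t$, minimize over $u$, and average over the arrivals of stage $t$. This gives the statement for $t-1$.

At each stage, the policy draws a fresh tree and takes an action that is optimal in it. Measured by the stage cost plus $U_t$, its expected loss is at most twice the right side of (13). These losses add over the stages, and $\mathbb E|Q|+a_t\le a$ at each stage. The total loss is at most $2J^2\theta a$, so we take $\theta=\beta/(2J^2)$.

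To solve a tree, enumerate the plans on it. For each plan, enumerate the decisions of each row separately. The tree has constant size, which gives the stated running time. ∎

## Appendix E: Proof of Lemma 4

Fix a stationary schedule of priced cost $\gamma$.

*Very small and very large costs.* The first listed policy empties the column in every slot at the least price, which is $c(A)=\min\{\pi_0,\sum_{q:A_q>0}\pi_q\}$. Its cost is $\gamma_0=\mathbb Ec(A)\le\pi_0$.

In the given schedule, let $e=\Pr[R(t)=0]$. Whenever $R(t-1)=0$, the transmissions from slot $t$ until the backlog is next zero cost at least $c(A(t))$. These intervals are disjoint, so
$$
\gamma\ge e\gamma_0+(1-e)\ge\min\{\gamma_0,1\}.
$$
Hence the first policy suffices unless $1\le\gamma<\pi_0$.

In the remaining case, we list one policy for each power of two $\Gamma\in[1,2(\pi_0+\lambda)]$. Consider the value with $\gamma+\lambda\le\Gamma<2(\gamma+\lambda)$. Put $T=\pi_0/\Gamma$ and $J=\delta^{-4}$, and note that $f\le1/T$. Every cycle will end with a forced macro transmission.

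*Short cycles.* If $T\le\delta^{-3}$, use cycles of $J$ slots and apply Lemma 3 with $\beta=\delta$. The given schedule shows that the optimum of the staged problem is at most $J\gamma$. The planning error is at most $\delta\lambda$ per slot, and the forced transmission costs $\pi_0/J\le\delta\Gamma$ per slot.

*Long cycles.* Otherwise put $\Delta=\lfloor\delta^3T\rfloor$ and $\ell=\Delta/\delta$, so that $f\ell\le\delta^2$. A cycle consists of $J$ blocks of $\Delta$ slots. The forced transmission costs at most $2\delta\Gamma$ per slot.

Let $b_q$ be the least positive integer $b$ with $b+b^2\lambda_q\ge\pi_q$, capped at $\ell$. Put $S=\sum_qb_q\lambda_q$. Let $z_q$ be the rate of requests of $q$ served by the MBS with wait less than $\ell/\delta$. Lemma 1 gives
$$
\sum_qb_qz_q\le2\delta S+\delta\sqrt{2S}. \tag{14}
$$

If $b=b_q\ge2$, then $b+b^2\lambda_q\le4\pi_q$. Apply Lemma 1 to the local transmissions of $q$, with window $b$, and use $\sqrt{2x_q\lambda_q}\le\lambda_q/4+2x_q$. This gives
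$$
\lambda_q\le h_q/b+2bx_q\lambda_q+\lambda_q/4+2x_q+z_q .
$$
Hence $\frac34b_q\lambda_q\le h_q+8\pi_qx_q+b_qz_q$. If $b_q=1$, then $b_q\lambda_q=\lambda_q$. Summing over $q$ gives $\frac34S\le8\Gamma+2\delta S+\delta\sqrt{2S}$. Since $\Gamma\ge1$, we conclude that $S=O(\Gamma)$.

*Queues with $b_q<\ell$.* Whenever a macro transmission finds such a queue nonempty, charge it a local transmission instead. These events have frequency at most $f$, and also at most $z_q+\delta h_q/\ell$. Since $\pi_q\le b_q+b_q^2\lambda_q$, the added cost is at most
$$
\sum_qb_q(z_q+\delta h_q/\ell)+f\sum_qb_q^2\lambda_q=O(\delta\Gamma),
$$
by (14).

These queues no longer rely on the MBS. We run each of them by its optimal single-queue policy for one cycle, ignoring macro transmissions, which can only help. Dynamic programming finds this policy in polynomial time, because a backlog of at least $\pi_q$ can be served at once without loss.

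*Queues with $b_q=\ell$.* Their total rate $\lambda'$ satisfies $\Delta\lambda'\le\delta S=O(\delta\Gamma)$. Postpone their local transmissions, and all macro transmissions, to the end of the block. Drop duplicates, and drop local transmissions that coincide with a macro transmission.

The result is a control for a $J$-stage problem whose stages are the blocks, with $H_t=\Delta$. The postponement adds at most $\Delta$ per request. Lemma 3 with $\beta=\delta$ adds at most $\delta\Delta\lambda'$ per slot. Finally, the true wait of a request exceeds its staged cost by less than $\Delta$. The total loss is $O(\delta\Gamma)$ per slot. ∎

## Appendix F: Proof of Proposition 3

Sending the columns in cyclic order shows that $\Lambda\le g_k^*\le(2M+1)\Lambda+p_{\max}$. Try every $G=\Lambda(1+\delta)^j$ up to twice this bound, every $L$ and $\omega$ allowed by Proposition 2, and every $\mathcal F$. There are polynomially many guesses, and (4) can be checked directly.

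*An approximate oracle.* Fix an admissible guess and a probability vector $z$ indexed by the loads. Consider minimizing $\sum_iz_ir_i+\delta r_c$. Put $\nu_i=Gz_i/(z_c+\delta)\le G/\delta$, and write $\nu'_m$ for the value belonging to $r'_m$. After multiplication by $G/(z_c+\delta)$, the objective is
$$
\Lambda+\Big[c_F+\sum_{n\ge0}\nu_n(1-y_n)\Big]+\sum_m\Big[c_m+(\nu_0+B\nu_m')f_m+\sum_{n\ge1}\nu_nx_{(n,m)}\Big].
$$

The first bracket is $1/D$ times the cost of a staged problem. In a non-blank slot of the frame, opening has price $\nu_0$ and closing has price $\sum_{n\ge1}\nu_n$. The price of a column increases by $\nu_0$, and that of a hot queue in row $n$ increases by $\nu_n$. Blank slots add a constant. Lemma 3 with $\beta=\delta/W$ minimizes this bracket within $\delta\Lambda$.

Each other bracket is a priced column cost. Apply Lemma 4, and select the best listed policy by simulation, within $\delta\Lambda/M$.

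The objective obtained is at most $1+O(\delta)$ times that of any solution. For the guess of Proposition 2, the oracle therefore returns a solution with $\sum_iz_ir_i\le1+O(\delta)$.

*Balancing the loads.* All loads returned by the oracle lie in $[0,\bar r]$ for a polynomial $\bar r$, because $G\ge\Lambda$ and the cycle lengths are polynomial.

We use the multiplicative weights guarantee [18]. For any sequence of vectors $r\in[0,\bar r]^d$, the method chooses each $z$ from the preceding vectors. After $O(\bar r^2\delta^{-2}\ln d)$ rounds, the average of every coordinate is at most the average of $\sum_iz_ir_i$, plus $\delta$.

Call the oracle in each round, and estimate its loads within $\delta$ by simulation. Take the uniform mixture over the rounds, separately for the frame and for each column. The loads are affine in these mixtures. So for the guess of Proposition 2, they are at most $1+C_1\delta$ for an absolute constant $C_1$.

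Accept a guess if its estimated loads are at most $1+(C_1+1)\delta$, and return an accepted guess with the smallest $G$. Some guess with $g_k^*<G\le(1+\delta)g_k^*$ is accepted.

All simulated quantities have polynomial second moments per frame or cycle. By Chebyshev's inequality and a union bound, polynomially many samples make all estimates accurate with probability at least $1-\delta$. ∎

## Appendix G: Proof of Lemma 5

Condition on one source. Suppose that a submission made in frame $j$ is still unserved at the end of frame $e_0=j+a$, where $a\ge8/\eta$. Recursively, let $e_{i+1}$ be the entry frame of the oldest job waiting at the end of frame $e_i$. Put $d_i=e_{i-1}-e_i$, so that $d_1\ge a$.

For $i\ge1$, some job that entered in frame $e_i$ waits through the next $d_i$ frames. Every opportunity in those frames goes to a job ahead of it. Those jobs were all waiting at the end of frame $e_i$. They therefore come from distinct sources, and they entered during the $d_{i+1}+1$ frames ending with $e_i$.

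Let $i$ be the first index with $d_{i+1}+1\le(1+\eta/2)d_i$. Before this index, the sequence grows by a factor of at least $1+\eta/4$ in each step. The index exists because the queue started at a finite time. With $d=d_i$, we get $d\ge a$ and $e_0-e_i\le5d/\eta$.

Thus $O\le Y$ for some $d\ge a$ and one of at most $5d/\eta$ frames $e$, where:

- $O$ is the number of opportunities in the $d$ frames after $e$;
- $Y$ is the number of distinct sources that submit in the $\lfloor(1+\eta/2)d\rfloor$ frames ending with $e$.

Fix $d$ and $e$. We have $\mathbb EO\ge(\rho+\eta)Dd$. Apart from the conditioned source, $Y$ is a sum of independent indicators whose mean is at most $(\rho+\eta/2)Dd\le Dd$. The conditioned source adds at most $1\le\eta Dd/8$. So $O\le Y$ forces one of the two sums to deviate from its mean by at least $\eta Dd/8$.

By the Hoeffding and Chernoff bounds, this has probability at most $2e^{-\eta^2d/192}$. The submission is therefore unserved at the end of frame $j+a$ with probability at most
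$$
\sum_{d\ge a}\frac{10d}{\eta}\,e^{-\eta^2d/192}.
$$
The sum of these bounds over $a$ is finite and depends only on $\eta$. ∎

## Appendix H: Proof of Proposition 4

*The column controllers handle few requests.* Let $\mathcal S$ consist of the slow queues and the rare queues that are not fast. Each rare queue in $\mathcal S$ is underserved by its column schedule, or has $v_q>\delta\lambda_q$, or has $\lambda_q\le\delta\Lambda/(VI)$.

The load bounds give $f_m\le2/B$, $\sum_qh_q\le2G$ and $\sum_qv_q\le c_F/W\le2G/W$. They also give $\sum_mf_m\le\sum_mf_m(P_m+G)/B\le4G/B$. By Lemma 2, (3) and (4),
$$
V\lambda(\mathcal S)=O(\delta G). \tag{15}
$$

A fast queue satisfies $x_q\ge(1-3\delta)\lambda_q$ and $v_q\le3\delta\lambda_q$. In particular, the fast queues of row $n$ have total rate $\phi_n\le r_n/(1-3\delta)\le2$.

*Merging queues.* The virtual controllers are mutually independent, since they use disjoint arrival streams. The service opportunities depend only on the frame controller, and they are i.i.d. over frames.

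In expectation per slot, merging queue $0$ has $y_0+1/(7k)$ opportunities and at most $y_0+O(\delta)$ submissions. Merging queue $n\ge1$ has at least $y_n-\phi_n+1/(7k)$ opportunities and at most $y_n+O(\delta)-(1-3\delta)\phi_n$ submissions. In both cases the margin is at least $1/(8k)$.

By Lemma 5, given the history of its column, each request of $\mathcal S$ is served within $V$ slots of its virtual service in expectation. By (15), these extra waits cost $O(\delta G)$ per slot. Merging does not increase the power.

*Other power costs.* By (4), duties (b) and (c) cost at most $2\delta G$ per slot. Each request of a fast queue causes at most one local transmission, whether in the frame, in the tail or as a leftover. The resulting cost $p_q\lambda_q\le p_qx_q/(1-3\delta)$ replaces that of the discarded transmissions of the column controller. All other transmissions of the frame controller are paid for in $c_F$.

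*Waits in hot and fast queues.* Consecutive stages from stage $D$ onward are at most $7k$ slots apart. So the weights $H_t$ cover all waits up to the last tail stage. It remains to show that the charge $W$ covers each leftover. For leftovers in $\mathcal F$ and in top queues, this follows from duties (b) and (c).

Consider the list of leftovers served by duty (d), or by duty (e) in one row. It receives i.i.d. batches of size $X$, with $c=D/(7k)$ services between batches. We have $X\le Y$, where $Y$ is the number of arrivals to the relevant queues during the frame.

- For duty (e), $\mathbb EX\le6\delta D$ and $\mathbb EY\le2D$.
- Duty (d) is needed only if $G\le B$. Then $\mathbb EX\le2GD/W\le2\delta^4D$, and (4) gives $\mathbb EY\le\omega D$.

In both cases $\mathbb EX\le c/2$ and $\mathbb EY\le2\omega D$.

The backlog $Z$ found by a batch is independent of that batch, and evolves by $Z\mapsto(Z+X-c)^+$. Kingman's bound gives $\mathbb EZ\le\mathbb EX^2/c$. The expected total wait of a batch is therefore at most
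$$
7k\,\mathbb E[X(Z+X)]\le11k\,\mathbb EX^2 .
$$
Put $\theta=12\omega D$. By (1), and since $u\le\theta e^{u-\theta}$ for $u\ge\theta$,
$$
\mathbb EX^2\le\theta\,\mathbb EX+\mathbb E[Y^2\mathbf 1_{Y>\theta}]\le\theta\,\mathbb EX+\theta e^{1+2\mathbb EY-\theta}\,\mathbb EY\le\theta\,\mathbb EX+\frac\delta k\,\mathbb EY .
$$

A transmission in duty (d) costs at most $B$, and $11k\theta+B\le W$. So the charge $W$ covers the waits of these leftovers and the power of duty (d), except for $11\delta\,\mathbb EY$ per frame and list. Over all lists, this remainder is at most $11\delta\Lambda$ per slot.

Adding all contributions, the cost of Algorithm 1 is at most
$$
\Lambda+c_F+\frac{1}{1-3\delta}\sum_mc_m+O(\delta G)\le(1+O(\delta))G. \qquad ∎
$$
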